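# Optimal Data Reduction for Consolidated Cross-Validation of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Consolidated cross-validation (CV) determines coefficients of a kernel support vector machine (SVM) once for all folds, and solves only for the others. For the SVM with an unregularized bias, the existing rule covers only leave-one-out CV and needs $n+1$ earlier fits. We give a rule for arbitrary folds that needs one fit, and we determine how much reduction is possible. For $V$ random folds of size $k$, a fixed tuning parameter and a regular data distribution, the least number of samples that any rule can leave has expected order $\min\{k,\sqrt{k\log V}\}$. A two-stage algorithm attains this minimum up to an additive constant, in $O_P(n^2)$ operations. For leave-one-out CV it leaves $O(1)$ samples on average, whereas the existing rule leaves a constant fraction of the data.

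## 1 Introduction

The kernel SVM is usually tuned by CV. The $n$ samples are split into $V$ folds of size $k$, and the classifier is refitted without each fold in turn. The case $V=n$ is leave-one-out CV (LOOCV). These problems have much in common. Wang and Zou (2022) let them share one kernel matrix, and the recent library of Zhang et al. (2026) lets them share one $O(n^3)$ eigendecomposition.

Data reduction gives a different saving, by proving in advance that some coefficients lie at their bounds (Ogawa et al., 2013; Wang et al., 2014). Most rules enclose the unknown solution in a ball. Such balls have been derived from suboptimal models and applied to LOOCV (Suzuki et al., 2014; Okumura et al., 2015). They have also been derived from duality gaps (Fercoq et al., 2015; Shibagaki et al., 2016) and applied to whole families of reweighted problems (Hanada et al., 2024). The unregularized bias is an obstacle: it is unstable (Hush et al., 2007), and Hanada et al. (2024) require it to be penalized.

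The closest work is Wang and Yang (2022), who introduced consolidated CV. Their main result, Theorem 3.5, gives one reduction for the complete data problem and all LOOCV problems, with an unregularized bias. It uses all $n+1$ solutions at the preceding tuning parameter and does not bound the number of remaining samples. They left other forms of CV open. For linear quantile regression, Chernozhukov et al. (2022), building on Portnoy and Koenker (1997), retain about $\sqrt n$ samples per bootstrap replicate. Their reduction is a guess that is checked, and repaired if necessary, after each refit.

This paper improves the theorem of Wang and Yang in three ways.

1. Theorem 2.3 holds for arbitrary folds, uses one fit, and needs no bound on the bias.
2. Theorem 3.1 gives a lower bound on the number of samples left by *every* consolidated rule, on every data set.
3. Theorem 3.3, the main result, shows under a regularity condition that this bound has the correct order for all $2\le V\le n$. It also gives an algorithm whose expected excess over the best possible reduction is bounded.

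For example, the reduced problems have expected size $O(1)$ for LOOCV and $\Theta(\sqrt n)$ for ten-fold CV.

Section 2 derives the rule, and Section 3 gives the two-stage algorithm and its optimality. Section 4 compares the results with the existing rule. Section 5 discusses extensions and limitations. All proofs are in the supplemental materials.

## 2 Methodology

### 2.1 SVM and Safe Sets

Let $(\mathbf x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, be the samples, with $y_i=\pm1$ and class sizes $n_+$ and $n_-$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$, and put $\phi_i=K(\mathbf x_i,\cdot)$. Let $D>0$ be an upper bound on all distances $\|\phi_i-\phi_m\|$. For the radial kernel one may take $D=\sqrt2$.

For a nonempty training set $T\subseteq[n]$ and a cost $C>0$, the SVM with the bias is

$$\min_{\beta\in\mathbb R,\ f\in\mathcal H_K}\ \frac12\|f\|^2+C\sum_{i\in T}\big(1-y_i(\beta+f(\mathbf x_i))\big)_+ . \tag{1}$$

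When $C=1/(2|T|\lambda)$, this is equivalent to minimizing the average hinge loss plus $\lambda\|f\|^2$. Put $\nu_i=I(y_i=-1)$. The dual problem is

$$\min_{u\in[0,1]^T}\ \Psi(u)=\frac C2\Big\|\sum_{i\in T}\theta_i\phi_i\Big\|^2-\sum_{i\in T}y_i\theta_i\quad\text{subject to }\sum_{i\in T}\theta_i=0,\qquad \theta_i=u_i-\nu_i. \tag{2}$$

The optimal $f=\sum_{i\in T}\alpha_i\phi_i$, where $\alpha_i=C\theta_i$, is unique, although $\beta$ and $u$ need not be. Write $r_i(g)=y_i-g(\mathbf x_i)$, and let $p_T$ be the number of positive samples in $T$. Every pair of primal and dual solutions satisfies

$$u_i=1\ \text{ if } r_i(f)>\beta,\qquad u_i=0\ \text{ if } r_i(f)<\beta,\qquad \sum_{i\in T}(1-u_i)=p_T. \tag{3}$$

A CV scheme is a family of problems $(T_v,C_v)$, $v=0,\dots,V$, with solutions $f^v$. Here $T_0=[n]$, and $T_v=[n]\setminus F_v$ omits the fold $F_v$.

Call $\mathcal S\subseteq[n]$ *safe* if, for each $i\notin\mathcal S$, the coordinate $u_i$ has one and the same value in $\{0,1\}$ in all dual solutions of all problems with $i\in T_v$. A consolidated rule returns a safe set and these values, after which only the coordinates in $\mathcal S$ must be computed. The smallest safe set is denoted by $\mathcal S^*$. No rule can leave fewer samples, even if it knows all the solutions.

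### 2.2 Eliminating the Bias

Without the bias, a reference solution confines a new solution to one ball (Wang et al., 2014; Suzuki et al., 2014, Theorem 1). The first lemma shows that this construction remains valid with the bias, once the features are centered at a suitable training sample.

**Lemma 2.1.** *Let $f$ and $\theta$ solve the problem $(T,C)$, and let $f'$ solve $(T',C')$, where $T'\subseteq T$. For $m\in T'$, define $z_m=C'\sum_{i\in T'}\theta_i(\phi_i-\phi_m)$. Then, for some $m\in T'$,*

$$\Big\|f'-\frac{f+z_m}2\Big\|\le\frac{\|z_m-f\|}2. \tag{4}$$

*In particular, if $T'$ omits one sample of $T$ and $C'=C$, then*

$$\|f'-f\|\le CD. \tag{5}$$

Unlike the radius in Lemma 3.4 of Wang and Yang (2022), these bounds do not depend on how far the bias moves.

Next we remove the bias from the conditions (3). For $i\in T$, let $Q_i(g,T)$ be the $p_T$th smallest of the residuals $r_m(g)$, $m\in T\setminus\{i\}$, and define

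$$M_i(g,T)=r_i(g)-Q_i(g,T).$$

Throughout, an order statistic is $-\infty$ if its rank is below one, and $+\infty$ if its rank exceeds the length of the list. Thus $M_i$ is an infinite constant when $T$ contains only one class.

**Lemma 2.2.** *Let $f$ solve $(T,C)$. Every dual solution has $u_i=1$ if $M_i(f,T)>0$, and $u_i=0$ if $M_i(f,T)<0$. If $T$ contains both classes, then for all $g,g'\in\mathcal H_K$,*

$$|M_i(g,T)-M_i(g',T)|\le D\|g-g'\|. \tag{6}$$

The underlying counting idea is not new. Wang and Yang (2022, Lemma 3.2) use it to bound the bias, and Yang et al. (2024) bound the margin parameter of the $\nu$-SVM by order statistics. Here we use it to compare samples directly with one another.

### 2.3 Consolidated CV for Arbitrary Folds

Suppose that centers $g_v$ and radii $\rho_v$ satisfy $\|f^v-g_v\|\le\rho_v$. Define

$$\begin{aligned}
\mathcal U_1&=\{i:\ M_i(g_v,T_v)>D\rho_v\ \text{ for all } v \text{ with } i\in T_v\},\\
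\mathcal U_0&=\{i:\ M_i(g_v,T_v)<-D\rho_v\ \text{ for all } v \text{ with } i\in T_v\}.
\end{aligned} \tag{7}$$

By Lemma 2.2, $u_i=1$ on $\mathcal U_1$ and $u_i=0$ on $\mathcal U_0$ in every problem that contains $i$. Lemma 2.1 supplies all the centers and radii from one fit.

**Theorem 2.3.** *Consider any CV scheme. Let $f$ and $\theta$ solve the complete data problem at any cost, and let $\gamma\in\mathbb R$. Put $z_{v,m}=C_v\sum_{i\in T_v}\theta_i(\phi_i-\phi_m)$, and form the sets (7) with*

$$g_v=\gamma f,\qquad \rho_v=\max_{m\in T_v}\Big\{\Big\|\gamma f-\frac{f+z_{v,m}}2\Big\|+\frac{\|z_{v,m}-f\|}2\Big\}.$$

*Let $\mathcal L=\{i\in\mathcal U_1:y_i=1\}\cup\{i\in\mathcal U_0:y_i=-1\}$ and $\mathcal R=(\mathcal U_0\cup\mathcal U_1)\setminus\mathcal L$. Then every dual solution of every problem $v$ satisfies*

$$\alpha_i^v=\begin{cases}C_vy_i,& i\in\mathcal L\cap T_v,\\ 0,& i\in\mathcal R\cap T_v.\end{cases}$$

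*If the folds partition the data, the two sets can be computed in $O(n^2)$ operations.*

The theorem covers $V$-fold CV, repeated CV and hold-out validation. We take $\gamma=1$ when the reference fit has the target tuning parameter. Section 4 gives the choice for a reference fit at the preceding tuning parameter.

## 3 Two-stage Consolidated CV with Optimal Data Reduction

From now on, $n=kV$ with $V\ge2$. The folds form a uniformly random partition into sets of size $k$, independent of the data. Fix $\lambda>0$ and take $C_v=1/(2|T_v|\lambda)$. For $k=1$ we also allow $C_v=1/(2n\lambda)$, the convention of Wang and Yang (2022). Define

$$\omega=\min\Big\{k,\ \sqrt{k\lfloor\log_2V\rfloor}\Big\}.$$

Removing a fold disturbs the equality constraint in (2), and only the undetermined coordinates can restore it. This limits every consolidated rule.

**Theorem 3.1.** *Fix any data set and any kernel. Let $J_n$ be the minimum of the average hinge loss plus $\lambda\|f\|^2$ on the complete data. Then, in expectation over the partition,*

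$$\mathbb E|\mathcal S^*|\ge J_n\,\omega/4.$$

The first stage of our algorithm is Theorem 2.3, which will be shown to attain the order $\omega$. The second stage shrinks the radii by a prescribed number of iterations on the reduced problems. Screening from the iterates of a solver is the principle of dynamic screening (Bonnefoy et al., 2014; Fercoq et al., 2015).

We use the Frank–Wolfe method, started at any feasible point. In problem (2), step $t=0,1,\dots$ moves a fraction $2/(t+2)$ of the way toward the feasible vertex that assigns $u_i=1$ to the largest current residuals. The standard convergence bound takes the following form.

**Lemma 3.2.** *Suppose that all but at most $b$ coordinates of problem (2) are fixed at values that they take in every solution. After $t\ge1$ Frank–Wolfe steps on the other coordinates, the iterate $g=C\sum_{i\in T}\theta_i\phi_i$ satisfies $\|g-f\|\le CDb/\sqrt t$.*

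---

**Algorithm 1** Two-stage consolidated data reduction

**Input:** the data, $K$, $D$, $\lambda$, and the folds.

1. Solve the complete data problem exactly by Algorithm 2 (Section B).
2. *First stage.* Apply Theorem 2.3 to this fit with $\gamma=1$. Let $\mathcal S_1=[n]\setminus(\mathcal L\cup\mathcal R)$. If it is empty, return $\mathcal S_2=\emptyset$.
3. For $v=1,\dots,V$, fix the coordinates outside $\mathcal S_1$ and run $|\mathcal S_1|^2$ Frank–Wolfe steps. Call the result $g_v$, and set $\rho_v=C_vD$.
4. *Second stage.* Set $g_0=f^0$ and $\rho_0=0$. Form the sets (7), and let $\mathcal S_2=\mathcal S_1\setminus(\mathcal U_0\cup\mathcal U_1)$.

**Output:** $\mathcal S_2$ and the values of all other coordinates.

---

For the analysis, let the samples be independent copies of $(X,Y)$, with $\pi=\mathbb P(Y=1)\in(0,1)$. The population objective is

$$J(\beta,f)=\mathbb E\big(1-Y(\beta+f(X))\big)_++\lambda\|f\|^2.$$

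When the kernel is bounded on the support of $X$, the minimum $J^*$ is positive. The minimizers share one function $f^*$, and their biases form a compact interval $I^*=[\beta_-,\beta_+]$.

**Assumption 1.** *$X$ has a bounded density with compact support in $\mathbb R^d$, and $K$ is twice continuously differentiable on $\mathbb R^d\times\mathbb R^d$. Moreover, $\nabla f^*(\mathbf x)\ne0$ whenever $\mathbf x$ is in the support of class $y$ and $y(\beta+f^*(\mathbf x))=1$ for some $\beta\in I^*$.*

The last condition says that the population margins contain no critical point. For the linear kernel it holds whenever $f^*\ne0$. The bias need not be unique, and the density need not be bounded below.

Let $D$ now bound the feature distances over the whole support. Put $\kappa=AD^2/\lambda$, where $A$ is the bound on the density near the margins given by Lemma A.2. It does not depend on $n$ or $V$.

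**Theorem 3.3.** *The sets $\mathcal S_1$ and $\mathcal S_2$ of Algorithm 1 are safe for every data set. Under Assumption 1, the following hold as $n\to\infty$, uniformly over all divisors $V\ge2$ of $n$.*

*(1) The first stage has the optimal order:*

$$\big(J^*/4-o(1)\big)\,\omega\ \le\ \mathbb E|\mathcal S^*|\ \le\ \mathbb E|\mathcal S_1|\ \le\ (18+36\kappa)\,\omega+o(1).$$

*(2) The second stage is optimal up to an additive constant:*

$$\mathbb E|\mathcal S_2|\le\mathbb E|\mathcal S^*|+6\kappa+o(1).$$

*(3) The whole algorithm, including the complete data fit, uses $O_P(n^2)$ kernel evaluations and operations on real numbers.*

In particular, $\mathbb E|\mathcal S_2|/\mathbb E|\mathcal S^*|\to1$ whenever $k\to\infty$. The cost has the same order as forming the kernel matrix.

## 4 Comparison with the Existing Rule

Let $\tilde{\mathcal L}$ and $\tilde{\mathcal R}$ be the sets determined by Theorem 3.5 of Wang and Yang (2022). They concern LOOCV with $C_v=1/(2n\lambda_l)$, and are computed from the $n+1$ solutions at $\lambda_{l-1}>\lambda_l$. Let $f$ be the complete data solution at $\lambda_{l-1}$, let $B=\max_iK(\mathbf x_i,\mathbf x_i)$, and suppose $n_+,n_-\ge2$.

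**Proposition 4.1.**

*(1) Suppose that the kernel takes nonnegative values and $n(\lambda_{l-1}-\lambda_l)\|f\|\ge(2+\sqrt2)\sqrt B$. Then Theorem 2.3, with $D=\sqrt{2B}$ and $\gamma=(\lambda_{l-1}+\lambda_l)/(2\lambda_l)$, gives $\mathcal L\supseteq\tilde{\mathcal L}$ and $\mathcal R\supseteq\tilde{\mathcal R}$.*

*(2) Let the samples be independent copies of $(X,Y)$, with $0<\pi<1$ and a kernel bounded on the support. Fix $\lambda_{l-1}>\lambda_l$, and suppose that the population solution at $\lambda_{l-1}$ has $f^*\ne0$. Then there is $c>0$ such that, with probability tending to one, at least $cn$ samples lie outside $\tilde{\mathcal L}\cup\tilde{\mathcal R}$.*

In the setting of part (2), the inequality in part (1) holds with probability tending to one. For the radial kernel, one fit then determines everything that the existing rule determines from $n+1$ fits.

The further drop from $cn$ samples to $O(1)$ comes from placing the reference fit at $\lambda_l$ itself, at a cost included in Theorem 3.3(3). The existing rule cannot do this, because its input would then be the LOOCV solutions being sought.

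## 5 Discussions and Extensions

We have extended consolidated data reduction for the SVM with the bias to arbitrary folds. We have also identified the order of the best possible reduction for $V$-fold CV, and attained that reduction up to an additive constant.

**Other losses.** The proofs of Section 2 apply to the loss $e_+-\nu_ie$, where $e=y_i-\beta-f(\mathbf x_i)$, $y_i\in\mathbb R$ and $\nu_i\in[0,1]$. Conditions (2) and (3) then hold with $p_T=\sum_{i\in T}(1-\nu_i)$. One uses the rank $\lceil p_T\rceil$ to certify $u_i=1$ and the rank $\lfloor p_T\rfloor$ to certify $u_i=0$. Kernel quantile regression at level $\tau$ has $\nu_i=1-\tau$. Support vector regression is obtained by entering each sample twice, with (response, $\nu$) equal to $(y_i-\epsilon,0)$ and $(y_i+\epsilon,1)$. Thus the sets $\mathcal U_0$ and $\mathcal U_1$ of Theorem 2.3 give consolidated rules for both methods. We do not claim the size bounds for them.

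**Limitation.** Safety and Theorem 3.1 need no distributional assumption. The upper bounds need Assumption 1 and treat $\lambda$ as fixed. The constant $\kappa$ can be large when $\lambda$ is small, and we do not claim that the dependence on it is optimal. Operation counts refer to exact arithmetic, and we report no timing experiments.

# Supplemental Materials

## A Technical Proofs

### A.1 Proof of Lemma 2.1

Choose optimal biases $\beta,\beta'$ and a dual solution $\theta'$ of the second problem. For $i\in T'$, put

$$e_i=\theta_i'-\theta_i,\qquad \delta_i=\beta'+f'(\mathbf x_i)-\beta-f(\mathbf x_i).$$

If $\delta_i>0$, then $r_i(f)>\beta$ or $r_i(f')<\beta'$. By (3), $u_i=1$ or $u_i'=0$, so $e_i\le0$. In the same way, $\delta_i<0$ implies $e_i\ge0$.

Let $m$ minimize $|\delta_m|$ over $T'$. Then $\delta_i-\delta_m$ is either zero or has the sign of $\delta_i$. Hence $e_i(\delta_i-\delta_m)\le0$ for every $i\in T'$.

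Since $\sum_{i\in T'}\theta_i'=0$, we have $f'-z_m=C'\sum_{i\in T'}e_i(\phi_i-\phi_m)$. Also, $\langle f'-f,\phi_i-\phi_m\rangle=\delta_i-\delta_m$. Therefore

$$\langle f'-f,\ f'-z_m\rangle=C'\sum_{i\in T'}e_i(\delta_i-\delta_m)\le0,$$

which is equivalent to (4).

By the triangle inequality, (4) gives $\|f'-f\|\le\|z_m-f\|$. If $T'=T\setminus\{j\}$ and $C'=C$, then $z_m-f=-C\theta_j(\phi_j-\phi_m)$, because $\sum_{i\in T}\theta_i=0$. This proves (5). ∎

### A.2 Proof of Lemma 2.2

Suppose that $M_i(f,T)>0$ and $u_i<1$. Then $r_i(f)\le\beta$. At least $p_T$ other samples have strictly smaller residuals, and thus have $u_m=0$. So $\sum_{m\in T}(1-u_m)>p_T$, contradicting (3).

Suppose that $M_i(f,T)<0$ and $u_i>0$. Then $r_i(f)\ge\beta$. At least $|T|-p_T$ other samples have strictly larger residuals, and thus have $u_m=1$. So $\sum_{m\in T}u_m>|T|-p_T$, again contradicting (3).

Finally, $M_i(g,T)$ is the $p_T$th largest of the numbers $y_i-y_m-\langle g,\phi_i-\phi_m\rangle$, $m\in T\setminus\{i\}$. Each is $D$-Lipschitz in $g$, which proves (6). ∎

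### A.3 Proof of Theorem 2.3

Lemma 2.1 and the triangle inequality give $\|f^v-\gamma f\|\le\rho_v$. Lemma 2.2 then determines $u_i^v$ on $\mathcal U_0\cup\mathcal U_1$, and $\alpha_i^v=C_v(u_i^v-\nu_i)$ has the stated value.

For the cost, let $G_v=\sum_{i\in T_v}\theta_i\phi_i$. Evaluate $G_0$ at all samples in $O(n^2)$ operations. Subtracting the terms in $F_v$ gives the values of $G_v$ in $O(n|F_v|)$ operations. These values give all inner products needed for $\rho_v$ in $O(n)$ further operations, since $z_{v,m}$ is a linear combination of $G_v$ and $\phi_m$. Each $Q_i(\gamma f,T_v)$ is the residual of rank $p_{T_v}$ or $p_{T_v}+1$ in $T_v$, and both are found by linear-time selection. Summing over the folds gives $O(n^2)$. ∎

### A.4 Proof of Theorem 3.1

Fix a complete data solution $u,\theta$, and put $\sigma_v=\sum_{j\in F_v}\theta_j$. The equality constraints give

$$\sigma_v=\sum_{i\in T_v}(u_i^v-u_i)=\sum_{i\in T_v\cap\mathcal S^*}(u_i^v-u_i)\in\Big[-\sum_{i\in\mathcal S^*}u_i,\ \sum_{i\in\mathcal S^*}(1-u_i)\Big].$$

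This interval has length $|\mathcal S^*|$. With $V'=\lfloor V/2\rfloor$, it follows that

$$|\mathcal S^*|\ge\max_{w\le V'}|\sigma_{2w-1}-\sigma_{2w}|.$$

Generate the folds as the rows of a uniformly permuted $V\times k$ array. Let $d_{wa}$ be the difference between the $\theta$ values in positions $(2w-1,a)$ and $(2w,a)$. Swapping any of these pairs preserves the distribution. So $(d_{wa})$ is distributed as $(\varepsilon_{wa}|d_{wa}|)$, where the $\varepsilon_{wa}$ are independent fair signs, independent of $d$. Jensen's inequality, conditional on the signs, gives

$$\mathbb E|\mathcal S^*|\ge\mu\ \mathbb E\max_{w\le V'}\Big|\sum_{a=1}^k\varepsilon_{wa}\Big|,\qquad \mu=\mathbb E|d_{11}|. \tag{8}$$

Given that the first entry of a pair is $\theta_i$, the second has mean $-\theta_i/(n-1)$. Thus $\mu\ge n^{-1}\sum_i|\theta_i|$. Strong duality gives $J_n=n^{-1}\sum_i|\theta_i|-\lambda\|f^0\|^2$, so $\mu\ge J_n$.

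Put $q=\min\{k,\lfloor\log_2V\rfloor\}$ and $\ell=\lfloor k/q\rfloor\ge k/(2q)$. Then $\omega=\sqrt{kq}$ and $2^{q-1}\le V'$. In each row of (8), keep $q$ disjoint blocks of $\ell$ signs. By Jensen's inequality, dropping the other signs cannot increase the expectation.

A block sum is a fair sign times an independent modulus. Its second moment is $\ell$ and its fourth moment is at most $3\ell^2$, so Hölder's inequality shows that the modulus has mean at least $\sqrt{\ell/3}$. Apply Jensen's inequality once more to replace each modulus by its mean. With probability $1-(1-2^{1-q})^{V'}\ge1-e^{-1}$, all $q$ block signs agree in some row. The expected maximum in (8) is therefore at least

$$(1-e^{-1})\,q\sqrt{\ell/3}\ \ge\ (1-e^{-1})\sqrt{kq/6}\ \ge\ \omega/4.\qquad∎$$

### A.5 Proof of Lemma 3.2

We use Theorem 1 of Jaggi (2013). For a convex quadratic with Hessian $H$ on a compact convex set, it bounds the objective error after $t\ge1$ steps by $2\Gamma/(t+2)$. Here $\Gamma$ is the maximum of $(u-u')^\top H(u-u')$ over feasible $u,u'$.

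In our case $u-u'$ sums to zero and has $\ell_1$ norm at most $b$. Hence $\|\sum_i(u_i-u_i')\phi_i\|\le bD/2$ and $\Gamma\le Cb^2D^2/4$. Expanding $\Psi$ at a minimizer and using first-order optimality gives $\Psi(u)-\min\Psi\ge\|g-f\|^2/(2C)$. Thus $\|g-f\|^2\le C^2b^2D^2/t$. ∎

### A.6 Lemmas on Samples Near the Margins

**Lemma A.1.** *Let $0<\pi<1$, let $K$ be bounded on the support of $X$, and fix $\eta>0$. Let $f$ be the SVM fit on $N$ independent samples, $N_+$ of them positive, with tuning parameter in $[\lambda,\lambda+\lambda/N]$. With probability $1-O(e^{-cN})$, for some $c>0$:*

- *$\|f-f^*\|\le\eta$, and the optimal value is within $\eta$ of $J^*$;*
- *every order statistic of the residuals $r_i(f)$ with rank within $3N^{3/4}$ of $N_+$ is within $\eta$ of $I^*$.*

*Proof.* Let $\bar B$ bound $K(\mathbf x,\mathbf x)$ on the support. Both the empirical and the population objective have a minimizer with $\|f\|\le\lambda^{-1/2}$ and $|\beta|\le1+\sqrt{\bar B/\lambda}$. Let $\Delta$ be their largest absolute difference on this set.

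Symmetrization and contraction give $\mathbb E\Delta=O(N^{-1/2})$ (Bartlett and Mendelson, 2002). Changing one sample changes $\Delta$ by $O(1/N)$. By McDiarmid's inequality, $\Delta$ exceeds any fixed positive number with exponentially small probability. The optimal values differ by at most $\Delta$. Since $\min_\beta J(\beta,f)-\lambda\|f\|^2$ is convex in $f$, we also have $\lambda\|f-f^*\|^2\le2\Delta$. This proves the first assertion.

Put $R=Y-f^*(X)$. Up to a constant, $J(\beta,f^*)=\mathbb E(R-\beta)_++(1-\pi)\beta$. So $I^*$ is the set of $\pi$-quantiles of $R$, and

$$\mathbb P(R\le\beta_--\eta/2)<\pi<\mathbb P(R<\beta_++\eta/2).$$

By Hoeffding's inequality, the three corresponding sample counts are separated by a positive multiple of $N$, except with exponentially small probability. The stated order statistics of the $r_i(f^*)$ then lie within $\eta/2$ of $I^*$. The first assertion, with a smaller tolerance, gives $\max_i|r_i(f)-r_i(f^*)|\le\eta/2$. ∎

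**Lemma A.2.** *Under Assumption 1, there are $\eta,A>0$ with the following property. Let $(b_v,g_v)$ be any nonempty finite family with $\operatorname{dist}(b_v,I^*)\le\eta$ and $\|g_v-f^*\|\le\eta$. Then, for $y=\pm1$ and $t\ge0$,*

$$\mathbb P\Big(Y=y,\ \big|\min_v\{y-b_v-g_v(X)\}\big|\le t\Big)\le At/2.$$

*The same holds with the maximum in place of the minimum.*

*Proof.* Functions in $\mathcal H_K$ are continuously differentiable. On bounded sets, their values and first derivatives are bounded by a constant times their norm (Steinwart and Christmann, 2008, Corollary 4.36).

The points in the support of class $y$ with $y-f^*(\mathbf x)\in I^*$ form a compact set on which $\nabla f^*\ne0$. Cover it by finitely many bounded open cubes, on each of which some partial derivative of $f^*$ has constant sign and absolute value at least $2c>0$. By compactness, there is $\eta_0>0$ such that the cubes contain every point of the class support with $\operatorname{dist}(y-f^*(\mathbf x),I^*)\le\eta_0$.

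Choose $\eta\le\eta_0/3$ so small that $\|g-f^*\|\le\eta$ implies two bounds: $|g-f^*|\le\eta_0/3$ on the support, and all partial derivatives of $g-f^*$ are at most $c$ in absolute value on the cubes.

For $t\le\eta$, the event in question forces $X$ into one of the cubes, almost surely. Along the chosen coordinate of a cube, all the functions $y-b_v-g_v$ are monotone in the same direction, at rate at least $c$. So are their minimum and their maximum. Each line in that direction therefore meets the event, within the cube, in a set of length at most $2t/c$. Fubini's theorem and the bounded density give the claim for $t\le\eta$. Taking $A\ge2/\eta$ covers larger $t$. ∎

Put $h=D^2/(n\lambda)$, so that $C_vD^2\le h$ for all $v$, and $nAh=\kappa$. For $i\in T_v$ and an integer $j$, let $M^v_{i,j}$ be $r_i(f^v)$ minus the $(p_{T_v}+j)$th smallest of the $r_m(f^v)$, $m\in T_v\setminus\{i\}$. Thus $M^v_{i,0}=M_i(f^v,T_v)$.

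**Lemma A.3.** *Let Assumption 1 hold. Fix the folds, a sample $i$, and a nonempty set $\mathcal V$ of problems containing $i$. For $|j|\le n^{3/4}$ and $t\ge0$,*

$$\mathbb P\Big(\big|\min_{v\in\mathcal V}M^v_{i,j}\big|\le t\Big)\le A(t+h)+\epsilon_n,$$

*where $\epsilon_n=O(e^{-cn})$ uniformly in these choices. The same holds for the maximum.*

*Proof.* Take $\eta$ from Lemma A.2. Let $G$ be the event that the conclusions of Lemma A.1 hold with tolerance $\eta/2$ for all the problems. There are at most $n+1$ problems, each with at least $n/2$ samples, so $\mathbb P(G^c)=O(e^{-cn})$.

Let $\tilde f^v$ solve $(T_v\setminus\{i\},C_v)$. For $y=\pm1$, let $\tilde b_v(y)$ be the order statistic of the $r_m(\tilde f^v)$, $m\in T_v\setminus\{i\}$, with rank $p_{T_v\setminus\{i\}}+I(y=1)+j$. These quantities do not depend on sample $i$.

By (5), $\|\tilde f^v-f^v\|\le C_vD=O(1/n)$. Also, deleting one entry from a list shifts ranks by at most one. Hence, on $G$ and for large $n$, the family $(\tilde b_v(y_i),\tilde f^v)$ satisfies the hypotheses of Lemma A.2. The argument for (6) gives, on $G$,

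$$\big|M^v_{i,j}-\{y_i-\tilde b_v(y_i)-\tilde f^v(\mathbf x_i)\}\big|\le C_vD^2\le h.$$

Condition on all samples except $i$. For each $y$ whose family satisfies the hypotheses of Lemma A.2, apply that lemma with $t+h$. Summing over $y$ and adding $\mathbb P(G^c)$ proves the claim. ∎

### A.7 Proof of Theorem 3.3

The set $\mathcal S_1$ is safe by Theorem 2.3. Lemma 3.2 gives $\|g_v-f^v\|\le C_vD$, so $\mathcal S_2$ is safe by Lemma 2.2.

**Proof of (1).** The lower bound follows from Theorem 3.1, since Lemma A.1 gives $\mathbb EJ_n\ge J^*-o(1)$. We prove the upper bound in three steps.

*Step 1: fluctuations of the folds.* Condition on the data. Suppose that a function $H$ of a uniform $k$-subset changes by at most $2$ when one element is exchanged. Then

$$\mathbb P(H-\mathbb EH\ge x)\le e^{-x^2/(2k)},\qquad x\ge0. \tag{9}$$

To see this, reveal the elements one at a time. The conditional laws for two choices of the next element are coupled by transposing those choices, and the coupled subsets differ by at most one exchange. Each martingale increment therefore has conditional range at most $2$, and the Azuma–Hoeffding inequality gives (9).

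Let $\theta$ be the complete data solution. Put $\xi_{j,m}=\theta_j(\phi_j-\phi_m)$, let $\bar\xi_m$ be its average over $j\in[n]$, and define

$$Z_v=D^{-1}\max_{m\in[n]}\Big\|\sum_{j\in F_v}(\xi_{j,m}-\bar\xi_m)\Big\|\le2k.$$

In the first stage, $\rho_v=\max_{m\in T_v}\|z_{v,m}-f^0\|$, and $\rho_0=0$. For $v\ge1$, the relation $C_0=C_v(n-k)/n$ gives

$$z_{v,m}-f^0=-C_v\sum_{j\in F_v}(\xi_{j,m}-\bar\xi_m).$$

Thus $D\rho_v\le hZ_v$. Under the alternative convention for $k=1$, we have $z_{v,m}-f^0=-C_0\xi_{j,m}$ for $F_v=\{j\}$, so $D\rho_v\le h$. In both cases $D\rho_v\le h\max\{Z_v,1\}$.

Because $\sum_j\theta_j=0$, we have $\xi_{j,m}-\bar\xi_m=(\xi_{j,1}-\bar\xi_1)+\theta_j(\phi_1-\phi_m)$. A sum of $k$ centered vectors drawn without replacement has second moment at most $k$ times that of one draw. Hence

$$\mathbb EZ_v\le D^{-1}\mathbb E\Big\|\sum_{j\in F_v}(\xi_{j,1}-\bar\xi_1)\Big\|+\mathbb E\Big|\sum_{j\in F_v}\theta_j\Big|\le2\sqrt k.$$

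Since $\|\xi_{j,m}\|\le D$, inequality (9) applies to $Z_v$. It gives $\mathbb P(Z_v>s)\le e^{-s^2/(8k)}$ for $s\ge4\sqrt k$.

Sort the samples by $r_i=r_i(f^0)$, breaking ties by index, and write $r_{(1)}\le\dots\le r_{(n)}$. For an integer $s\ge1$, let $E_s$ be the event that, for all $v\ge1$:

- (a) $Z_v\le s$;
- (b) the first $\min\{n,n_++s\}$ samples include at least $p_{T_v}$ members of $T_v$;
- (c) the last $\min\{n,n_-+s\}$ samples include at least $|T_v|-p_{T_v}$ members of $T_v$.

If (b) fails for fold $v$, then $n_++s<n$ and

$$\sum_{j\in F_v}\big\{I(\operatorname{rank}(j)\le n_++s)-I(y_j=1)\big\}>s.$$

The sum has mean $ks/n\le s/2$. By (9), this has probability at most $e^{-s^2/(8k)}$, and it is impossible for $s\ge k$. Condition (c) is symmetric.

Let $W$ be the least $s\ge1$ for which $E_s$ holds. Then $W\le2k$, and for every integer $s\ge0$,

$$\mathbb P(W>s\mid\text{data})\le\min\{1,\ 4Ve^{-s^2/(8k)}\}. \tag{10}$$

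For $s\ge4\sqrt k$ this is a union bound. For smaller $s$ the right side equals one.

Let $\bar W$ be an integer random variable, independent of the data, whose tail equals the right side of (10) for $s<2k$ and is zero afterward. Then $\mathbb E\bar W\le2k$, and summing the tail gives

$$\mathbb E\bar W\le1+\sqrt{8k\ln(4V)}+\sqrt{8k}\int_0^\infty e^{-x^2}dx\le9\sqrt{k\lfloor\log_2V\rfloor}.$$

Here we used $\ln(4V)\le4\lfloor\log_2V\rfloor\ln2$. Thus $\mathbb E\bar W\le9\omega$.

*Step 2: a window containing $\mathcal S_1$.* Let $\Lambda(s)$ be the number of samples with

$$r_{(n_++1-s)}-sh\le r_i\le r_{(n_++s)}+sh. \tag{11}$$

Suppose that $E_s$ holds and $r_i$ lies above this window. Condition (b), which is automatic for $v=0$, gives $Q_i(f^0,T_v)\le r_{(n_++s)}$ whenever $i\in T_v$. Thus $M_i(f^0,T_v)>sh\ge D\rho_v$, and $i\in\mathcal U_1$. Likewise, (c) places every sample below the window in $\mathcal U_0$. Hence $|\mathcal S_1|\le\Lambda(W)$.

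The function $\Lambda$ is nondecreasing and depends only on the data. By (10), $\mathbb E|\mathcal S_1|\le\mathbb E\Lambda(\bar W)$.

*Step 3: the size of the window.* At most $2s$ samples have rank between $n_++1-s$ and $n_++s$. A sample of higher rank that satisfies (11) has $|M^0_{i,s}|\le sh$. A sample of lower rank that satisfies (11) has $|M^0_{i,-s}|\le sh$. For $1\le s\le n^{3/4}$, Lemma A.3 therefore gives

$$\mathbb E\Lambda(s)\le2s+2\kappa(s+1)+2n\epsilon_n\le(2+4\kappa)s+2n\epsilon_n.$$

Since $k\le n/2$ and $V\le n$, we have $n\,\mathbb P(\bar W>n^{3/4})=o(1)$, uniformly in $V$. Consequently $\mathbb E|\mathcal S_1|\le9(2+4\kappa)\omega+o(1)$.

**Proof of (2).** Condition on the folds, and let $i\in\mathcal S_2\setminus\mathcal S^*$. Then $u_i$ has a common value in $\{0,1\}$ in all problems containing $i$.

Suppose this value is one. By Lemma 2.2, $M^v_{i,0}\ge0$ for all these problems. Since $i\notin\mathcal U_1$ in the second stage, one of them has $M_i(g_v,T_v)\le D\rho_v\le h$. By (6),

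$$0\le\min_{v:\,i\in T_v}M^v_{i,0}\le2h.$$

If the common value is zero, the same reasoning gives $-2h\le\max_{v:\,i\in T_v}M^v_{i,0}\le0$. By Lemma A.3, each of these two events has probability at most $3Ah+\epsilon_n$. Summing over $i$ gives

$$\mathbb E|\mathcal S_2\setminus\mathcal S^*|\le6\kappa+2n\epsilon_n.$$

**Proof of (3).** Section B shows that the complete data fit costs $O_P(n^2)$. The first stage costs $O(n^2)$ by Theorem 2.3.

For the second stage, the contributions of the fixed coordinates to all folds are computed in $O(n^2)$ operations, by subtraction as in Section A.3. Each Frank–Wolfe step then costs $O(|\mathcal S_1|^2)$, and the final test costs $O(n|\mathcal S_1|)$ per fold. The total is

$$O\big(n^2+Vn|\mathcal S_1|+V|\mathcal S_1|^4\big).$$

By part (1), $|\mathcal S_1|=O_P(\omega)$. Finally, $V\omega\le n$ and $V\omega^4\le n^2(\log_2V)^2/V=O(n^2)$. ∎

## B Pseudocode and Cost of the Complete Data Fit

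---

**Algorithm 2** Exact complete data fit by repeated halving

1. Set $\mathcal S=[n]$ and $b_j=n2^{-j}$.
2. For $j=0,1,\dots$, as long as $b_j>\log_3n$:
   - Run Frank–Wolfe on the coordinates in $\mathcal S$. After $t$ steps, with iterate $g$, call $i\in\mathcal S$ *decided* if $|M_i(g,[n])|>C_0D^2b_j/\sqrt t$.
   - Once at most $b_j/2$ members of $\mathcal S$ are undecided, fix each decided $u_i$ to $I(M_i(g,[n])>0)$, remove these samples from $\mathcal S$, and end the round.
   - If the round has not ended after $n$ steps, go to line 3.
3. Assign each coordinate in $\mathcal S$ to be $0$, $1$ or free, in all $3^{|\mathcal S|}$ ways. For each assignment, minimize $\Psi$ over the free coordinates subject only to the equality constraint. Keep the minimizer if it is unique and feasible for (2).

**Output:** a retained point with the smallest value of $\Psi$.

---

**Correctness.** Round $j$ starts with $|\mathcal S|\le b_j$. By Lemmas 3.2 and 2.2, every fixed value is therefore correct.

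Take an extreme point of the set of dual solutions. It minimizes $\Psi$ on the affine set that fixes its coordinates equal to $0$ or $1$ and imposes the equality constraint. It is the only minimizer there, since otherwise it would be the midpoint of a segment of solutions. So line 3 retains it, and the output is optimal.

**Cost under Assumption 1.** By (6) and $2C_0D^2=h$, a sample that is undecided after $t$ steps of round $j$ satisfies $|M^0_{i,0}|\le hb_j/\sqrt t$. By Lemma A.3, the expected number of samples satisfying this inequality is at most $\kappa b_j/\sqrt t+\kappa+n\epsilon_n$.

Fix $\tau\ge1$ and put $t_j=\lceil\tau2^{j/2}\rceil$, which is at most $n$ for large $n$. By Markov's inequality, the probability that some round $j$ needs more than $t_j$ steps is at most

$$\sum_{j:\,b_j>\log_3n}\Big(2\kappa\tau^{-1/2}2^{-j/4}+\frac{2(\kappa+n\epsilon_n)}{b_j}\Big)=O(\tau^{-1/2})+O(1/\log n).$$

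A step of round $j$, including the test, costs $O(nb_j)$. Updating the contribution of the fixed coordinates at the end of the round has the same cost. Outside the exceptional event, the rounds therefore cost $O(\sum_jt_jnb_j)=O(\tau n^2)$. Line 3 then solves at most $n$ linear systems of size $O(\log n)$. Since $\tau$ is arbitrary, the total cost is $O_P(n^2)$. ∎
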